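# A Leave-One-Out Proof That the Generalized Condensed Nearest Neighbor Rule Is Consistent on Separated Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the consistency theorem of Chou, Kuo, and Chang for the generalized condensed nearest neighbor (GCNN) rule. The theorem concerns i.i.d. samples that lie in a bounded set and whose classes are a positive distance apart. Our proof covers every parameter value ρ ∈ [0,1), with prototypes selected uniformly at random. It rests on one observation: with at most two exceptions, a sample that GCNN never selects can be deleted without changing the run. No Vapnik–Chervonenkis theory, union bound, or exponential estimate is needed. Under the same conditions, the argument bounds the expected error on n samples by O(1/n).

## 1. Introduction

Error bounds for classifiers built from a few prototypes usually come in two types. The first applies Vapnik–Chervonenkis (VC) theory to the family of all nearest-prototype classifiers of a given size (Devroye et al. [1], chapter 19). The second, called sample compression, takes a union bound over all small subsets of the data (Littlestone and Warmuth [2]). Gottlieb et al. [3] use it for nearest neighbor classifiers on separated classes. Both types control a whole family of classifiers in order to draw a conclusion about one of them.

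Our subject is GCNN, the extension of Hart's condensed nearest neighbor (CNN) rule [4] introduced by Chou, Kuo, and Chang [5]. They state its consistency without proof. The only earlier proof known to us is that of Chang, Lin, and Lu [6], which, as we recall it, is of the first type.

The proof given here has three advantages. First, it considers no family of classifiers, so the main step of both approaches disappears. Second, it cites no result from learning theory and computes no volumes. Third, under the conditions of [5], it gives an expected error of O(1/n), with no logarithmic factor.

The leave-one-out principle that we use is classical. Vapnik and Chervonenkis used it to bound the expected error of the optimal hyperplane in terms of the number of support vectors (see Vapnik [7]). Invariance under deletion of unused samples is now called stable compression (Bousquet et al. [8]). It has been applied to the perceptron and to greedy nets [9], to algorithms that repeatedly add a badly fitted sample [10], and to randomized algorithms [11]. Our contribution is to show that the principle applies directly to GCNN, despite its random choices and its data-dependent threshold.

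Section 2 recalls the algorithm, and Section 3 contains the entire proof. Section 4 compares it with the other approaches and adds two complements. Section 5 concludes.

## 2. The GCNN Algorithm

Let $(\mathbf x_1,y_1),(\mathbf x_2,y_2),\ldots$ be i.i.d. pairs in $R^d\times\Lambda$, where $\Lambda$ is a finite set of labels. Two samples are *homogeneous* if their labels agree and *heterogeneous* if they differ. Fix $\rho\in[0,1)$, and let

$$\delta_n=\min\{\|\mathbf x_i-\mathbf x_j\|:\ i,j\le n,\ y_i\ne y_j\}.$$

Given a set of prototypes, a sample $\mathbf x$ is *absorbed* if

$$\|\mathbf x-\mathbf q\|-\|\mathbf x-\mathbf p\|>\rho\delta_n, \qquad (1)$$

where $\mathbf p$ and $\mathbf q$ are its nearest homogeneous and nearest heterogeneous prototypes, respectively. If only one label occurs, we set $\delta_n=\infty$ and regard every sample as absorbed. The case $\rho=0$ is the CNN criterion.

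On the first n samples, GCNN proceeds in rounds.

**S1** *Initiation*: In the first round, select one sample of each occurring label at random as a prototype.

**S2** *Absorption Check*: Stop if every sample is absorbed.

**S3** *Prototype Augmentation*: In a new round, select one unabsorbed sample at random from each label that has any, and add these to the prototypes. Return to S2.

As usual, "at random" means uniformly. (Arbitrary selections are covered in Section 4.) The choices can be made as follows. Draw in advance an independent, uniformly random ordering of the indices for each round. In that round, select the first eligible sample of each label.

Let $U_n$ be the final set of prototypes, and let $g_n$ be the 1-NN classifier based on it, with ties broken by any fixed rule. By (1), $g_n$ classifies every absorbed sample correctly. We write $L(g)=\Pr\{g(\mathbf x)\ne y\}$ for the error of a given classifier g on a fresh pair $(\mathbf x,y)$.

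## 3. Consistency of GCNN

The first lemma is a form of the separation property stated in [5].

**Lemma 1.** *If $\delta_n>0$, any two prototypes are at least $(1-\rho)\delta_n$ apart. In particular, no sample is selected twice, and GCNN stops.*

*Proof.* Heterogeneous prototypes are at least $\delta_n$ apart. Homogeneous prototypes are selected in different rounds, say $\mathbf u$ before $\mathbf x$. When $\mathbf x$ was selected it violated (1), so

$$\|\mathbf x-\mathbf u\|\ \ge\ \|\mathbf x-\mathbf p\|\ \ge\ \|\mathbf x-\mathbf q\|-\rho\delta_n\ \ge\ (1-\rho)\delta_n. \qquad (2)$$

∎

**Lemma 2.** *If $\delta_{n+1}>0$ almost surely, then*

$$\mathrm E\,L(g_n)\le\frac{\mathrm E|U_{n+1}|+2}{n+1}. \qquad (3)$$

*Proof.* Run GCNN on n+1 samples. Mark the prototypes and, if more than one label occurs, one heterogeneous pair at distance $\delta_{n+1}$. Let $g^{(i)}$ be the classifier obtained by deleting sample i from the data and from the orderings, and running GCNN again.

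Suppose that sample i is unmarked. Deleting it changes neither the threshold in (1) nor the selections in S1. Whenever the two runs have the same prototypes, they have the same unabsorbed samples, apart from sample i. That sample is never the first eligible one of its label, so the two runs make the same next selections or both stop. Hence they end with the same prototypes. These absorb $\mathbf x_i$, so $g^{(i)}(\mathbf x_i)=y_i$.

Thus at most $|U_{n+1}|+2$ of the n+1 events $\{g^{(i)}(\mathbf x_i)\ne y_i\}$ occur. Each has probability $\mathrm E\,L(g_n)$, because $g^{(i)}$ is distributed as $g_n$ and is independent of $(\mathbf x_i,y_i)$. Taking expectations gives (3). ∎

The conditions of [5], assumed to hold almost surely, are:

- **(C1)** all the samples lie in a bounded set;
- **(C2)** the limit δ of the non-increasing sequence $\{\delta_n\}$ is positive.

**Theorem 1.** *Under (C1) and (C2), for every $\rho\in[0,1)$ and $\varepsilon>0$,*

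$$\lim_{n\to\infty}\Pr\{L(g_n)>\varepsilon\}=\lim_{n\to\infty}\Pr\Big\{\sup_{g:R^d\to\Lambda}\big(L(g_n)-L(g)\big)>\varepsilon\Big\}=0. \qquad (4)$$

*Proof.* Cover the bounded set by finitely many cubes, say M, of diameter less than $(1-\rho)\delta$. By Lemma 1, each cube holds at most one prototype, so $|U_n|\le M$ for all n. Thus $|U_n|/n$ tends to 0 almost surely. Since it is at most 1, its expectation tends to 0 as well. Lemma 2 gives $\mathrm E\,L(g_n)\to0$, and Markov's inequality gives the first limit. The second follows because $L(g)\ge0$. ∎

Note that the supremum in (4) is the excess of $L(g_n)$ over the Bayes risk. In [5] it is printed as $\sup_g|L(g_n)-L(g)|$, which must be a slip. With two or more labels, some constant classifier has error at least 1/2, so the two printed limits cannot both vanish for $\varepsilon<1/4$. Statement (4) is the asymptotic Bayes-risk efficiency announced in the abstract of [5].

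Note also that the proof allows M to depend on the sample sequence. In fact, δ and $\sup_i\|\mathbf x_i\|$ are almost surely constant. This follows from the Hewitt–Savage law [12], which says that a measurable function of an i.i.d. sequence that is invariant under finite permutations is almost surely constant. We may therefore take M to be a constant, and (3) becomes

$$\mathrm E\,L(g_n)\le\frac{M+2}{n+1}. \qquad (5)$$

## 4. Comparative Results

Nothing in this section is needed for Theorem 1. Whenever (C1) and (C2) are assumed, we take δ, the bounded set, and M to be non-random.

The shortest alternative proof that we can assemble from earlier work combines the bound $|U_n|\le M$ with the argument of [2], much as [3] does for nets. Let $0<\varepsilon<1$ and $n\ge M$. Each of the $n^M$ lists of M indices, with repetitions allowed, defines a 1-NN classifier. Condition on the listed pairs. If that classifier has error above ε, it is correct on all the unlisted samples with probability at most $(1-\varepsilon)^{n-M}$. Since $g_n$ comes from some list and is correct on every sample, a union bound gives

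$$\Pr\{L(g_n)>\varepsilon\}\le n^M(1-\varepsilon)^{n-M}\to0.$$

This argument has the merit of allowing arbitrary selections in S1 and S3. It is also short, so our gain over it lies in the ingredients rather than the length. As Table 1 shows, one deletion step replaces the family of classifiers and all three estimates that concern it. It also removes the factor log n that the union bound puts in the error rate.

**Table 1.** Ingredients of three proofs of Theorem 1.

| Ingredient | VC theory | Compression | Section 3 |
|---|---|---|---|
| Separation of prototypes | yes | yes | yes |
| Size of a family of classifiers | shatter coefficient | $n^M$ | no |
| Exponential tail estimate | yes | yes | no |
| Union bound over the family | yes | yes | no |
| Symmetrization with a second data set | yes | no | no |
| Deletion of one sample | no | no | yes |

When $\rho>0$, which includes the value 0.99 favored in [5], even the two lemmas can be avoided. It suffices that a test point has a sample nearby, as in Cover and Hart [13].

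**Proposition 1.** *Assume (C1), (C2), and $0<\rho<1$. Then, almost surely, $L(g_n)=0$ for all large n, however the selections are made.*

*Proof.* The case $\delta=\infty$ is trivial. Otherwise, cover the bounded set by finitely many cubes of diameter at most $\rho\delta/2$. Almost surely, every cube of positive probability eventually contains a sample. From then on, a fresh point $\mathbf x$ almost surely shares a cube with some $\mathbf x_i$, and by (C2) it has the same label. Moving from $\mathbf x_i$ to $\mathbf x$ changes each of the two nearest-prototype distances in (1) by at most $\rho\delta/2$. Their difference stays positive, so $\mathbf x$ is classified correctly. ∎

In the other direction, Lemma 2 requires no fixed bound on the number of prototypes, so the classes may be unbounded and may touch. For each label of positive probability, consider the closed support of the distribution of its samples. Let $D(\mathbf x,y)$ be the distance from $\mathbf x$ to the union of the supports of the labels other than y. The next proof sets aside a region of small probability, as Dasgupta and So [14] do for the online nearest neighbor rule.

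**Proposition 2.** *With uniform selection and any $\rho\in[0,1)$, statement (4) remains true if (C1) and (C2) are replaced by the condition that $D(\mathbf x,y)>0$ almost surely.*

*Proof.* Almost surely, each sample lies in the support of its own label. Hence $\mathbf x_i$ is at least $D(\mathbf x_i,y_i)$ away from every heterogeneous sample, and $\delta_n>0$.

For $r>0$, call a sample *regular* if $D(\mathbf x,y)\ge r$ and $\|\mathbf x\|\le1/r$. Since $\delta_n\le\|\mathbf x-\mathbf q\|$, the third expression in (2) is at least $(1-\rho)\|\mathbf x-\mathbf q\|$. Regular prototypes are therefore at least $(1-\rho)r$ apart. They lie in a fixed ball, so their number is bounded by a constant independent of n. Consequently,

$$\limsup_{n\to\infty}\frac{\mathrm E|U_n|}{n}\le\Pr\{D(\mathbf x,y)<r\ \text{ or }\ \|\mathbf x\|>1/r\}.$$

The right side tends to 0 as $r\downarrow0$. Lemma 2 and Markov's inequality now give (4). ∎

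## 5. Conclusion

The consistency of GCNN on bounded, positively separated classes follows from a count. A sample that is misclassified when left out must be a prototype or a member of one chosen closest heterogeneous pair, and each small cube holds at most one prototype. Hence at most M+2 of the n+1 leave-one-out tests fail, and the expected error is at most (M+2)/(n+1).

## References

[1] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, New York, 1996.

[2] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.

[3] L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch, "Near-optimal sample compression for nearest neighbors," *Advances in Neural Information Processing Systems*, pp. 370–378, 2014.

[4] P. Hart, "The condensed nearest neighbor rule," *IEEE Trans. Information Theory*, vol. 14, pp. 515–516, 1968.

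[5] C.-H. Chou, B.-H. Kuo, and F. Chang, "The generalized condensed nearest neighbor rule as a data reduction method," *Proc. Int. Conf. Pattern Recognition*, 2006.

[6] F. Chang, C.-C. Lin, and C.-J. Lu, "Adaptive prototype learning algorithms: Theoretical and experimental studies," *Journal of Machine Learning Research*, vol. 7, pp. 2125–2148, 2006.

[7] V. Vapnik, *The Nature of Statistical Learning Theory*, Springer, New York, 1995.

[8] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *Proc. Conf. Learning Theory*, 2020. arXiv:2005.11818.

[9] S. Hanneke and A. Kontorovich, "Stable sample compression schemes: New applications and an optimal SVM margin bound," *Proc. Algorithmic Learning Theory*, 2021. arXiv:2011.04586.

[10] D. Paccagnan, M. C. Campi, and S. Garatti, "The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance," *Advances in Neural Information Processing Systems*, 2023.

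[11] A. da Cunha, K. G. Larsen, and M. Ritzert, "Boosting, voting classifiers and randomized sample compression schemes," arXiv:2402.02976, 2024.

[12] E. Hewitt and L. J. Savage, "Symmetric measures on Cartesian products," *Trans. American Mathematical Society*, vol. 80, pp. 470–501, 1955.

[13] T. Cover and P. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Information Theory*, vol. 13, pp. 21–27, 1967.

[14] S. Dasgupta and G. So, "Online nearest neighbor classification," arXiv:2307.01170, 2023.
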